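\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cA}{{\cal A}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\LL}{{\mathbb L}}
\begin{document}

\title{The Number of Multiplication Steps in Block Computation of the Inverse and Adjoint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multiplication Steps in Block Inversion}
\institute{}
\maketitle

\begin{abstract}
The recursive method of Akritas and Malaschonok for the adjoint matrix, applied to a matrix of $n\times n$ blocks, takes $n$ sequential steps of block inversions and $3(n-1)$ sequential steps of block multiplications. It is known that no formula independent of the block size can lower the first number. We show how far the second can be lowered, for generic matrices and with linear combinations not counted.

Among inversion formulas valid over every field and for every block size, the minimum is exactly $\lceil\log_2 n\rceil+1$ for $n\ge2$, and it is attained with $n$ inversion steps. The lower bound comes from scalar blocks in characteristic 2 and holds for any number of inversions. In every other characteristic, $n$ inversion steps and four multiplication steps suffice for all $n$. In characteristic 2, five suffice if the blocks are large enough. These formulas use exponentially many operations. A variant with $o(n)$ multiplication steps has asymptotically the operation count of Strassen's inversion.
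\end{abstract}

\section{Statement of the problem}

Let $K$ be a field, for example the field of fractions of a commutative domain. Let $\cA=(a_{ij})$ be a matrix of $n\times n$ blocks, $n\ge2$, each block being of order $m$. Its adjoint is $\cA^*=\det(\cA)\cA^{-1}$. Up to scalar factors, the recursive methods for the adjoint in \cite{Ma00} and \cite{AM06} are formulas for the inverse, and we study them in that form.

The method of \cite{Ma00} rests on the Schur complement formula used by Strassen \cite{St69}. One level of its recursion has two successive calls and four successive steps of multiplications. Akritas and Malaschonok \cite{AM06} start instead from
$$
\begin{pmatrix}A&C\\B&D\end{pmatrix}^{-1}=
\begin{pmatrix}A^{-1}+MH&\ -ML\\-H&L\end{pmatrix},
\qquad
\begin{array}{ll}
M=A^{-1}C,& F=B^{-1}D-M,\\
H=F^{-1}A^{-1},\ & L=F^{-1}B^{-1}.
\end{array}
$$
They make a third call, concurrent with the first, and need only three steps of multiplications. We ask how many such steps can be removed altogether.

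A {\it scheme} is a straight-line program, independent of $m$, with inputs $a_{ij}$ and $I$. Its operations are linear combinations with constant coefficients in $K$, products of two blocks, and inversions of a block. It is divided into {\it steps}. A step consists either of concurrent multiplications or of concurrent inversions, and its operands are linear combinations of the inputs and of the results of earlier steps. As in \cite{AM06}, linear combinations do not count as steps.

The blocks are {\it generic} if all their entries are independent indeterminates. A scheme is {\it valid for $m$} if, on generic blocks of order $m$, it inverts only nonsingular blocks and outputs the blocks of $\cA^{-1}$. It is {\it universal} if it is valid for all $m\ge1$.

Let $n$ be a power of two and carry the recursion down to single blocks. The methods of \cite{Ma00} and \cite{AM06} then give universal schemes with $n$ inversion steps, and with $4(n-1)$ and $3(n-1)$ multiplication steps respectively. The Gelfand--Retakh recursion for quasideterminants \cite{GGRW} gives $2(n-1)$ multiplication steps, with exponentially many operations. By a theorem of Reutenauer \cite{Re96}, $n$ inversion steps are necessary. We know of no earlier scheme with $n$ inversion steps and $o(n)$ multiplication steps.

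Related work concerns other measures. Hrube\v{s} and Wigderson \cite{HW15} bound the size of noncommutative formulas for the inverse, and Dai, Lim and Ye \cite{DLY} count the matrix operations for inversion over a quadratic extension. Methods that use the commuting scalar entries, such as \cite{Be84} and \cite{Vi26}, are not schemes in our sense.

We prove the following. Every scheme constructed has $n$ inversion steps.
\begin{itemize}
\item[(a)] In characteristic 2, every scheme valid for $m=1$ has at least $\lceil\log_2n\rceil+1$ multiplication steps, whatever its number of inversions. One scheme with coefficients $\pm1$, universal over every field, attains this bound with $2^{O(n\log n)}$ block operations.
\item[(b)] In any other characteristic there is a universal scheme with four multiplication steps. Over every field there is a scheme with five that is valid for all sufficiently large $m$. Both use $4^nn^{O(1)}$ block operations.
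\item[(c)] For $n$ a power of two there is, over every field, a universal scheme with $o(n)$ multiplication steps whose operation count has the same leading term as that of \cite{Ma00}.
\end{itemize}

Section 2 contains the identities behind the constructions. Section 3 proves the lower bound and the bounds on the number of steps in (a) and (b). Section 4 gives the algorithm, counts its operations, proves (c), and works an example. Section 5 compares the methods and states what remains open.

\section{Identities of absorption and shortening}

Let $\DD$ be the free skew field over $K$ on the symbols $a_{ij}$, and let $t_{ij}$ be commuting indeterminates. We use three known facts.
\begin{itemize}
\item[(F1)] A rational expression defined in $\DD$ is defined on generic blocks of every sufficiently large order. Its value there is zero if it is zero in $\DD$, and nonsingular otherwise (Amitsur \cite{Am66}; see also \cite{HW15}). Hence a scheme is valid for all large $m$ if and only if it computes $\cA^{-1}$ in $\DD$.
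\item[(F2)] There are a subalgebra $\LL\subseteq\DD$ containing the $a_{ij}$ and a homomorphism $\LL\to K(t)$, $a_{ij}\mapsto t_{ij}$, such that every element with nonzero image is a unit of $\LL$. This is the universal property of $\DD$ (Cohn \cite{Co95}).
\item[(F3)] Every expression in $\DD$ for an entry of $\cA^{-1}$ contains at least $n$ nested inversions (\cite[Theorem 2.1]{Re96}; see also \cite[Theorem 4.1]{HS15}). Hence a scheme valid for all large $m$ has at least $n$ inversion steps.
\end{itemize}

{\it A scheme that computes $\cA^{-1}$ in $\DD$ and inverts only units of $\LL$ is universal.} Indeed, by (F2) all its inversions are defined at $a_{ij}=t_{ij}I$, so they are defined on generic blocks of any order $m$. By (F1) its output is correct for order $rm$ when $r$ is large. Specializing each block of order $rm$ to the direct sum of $r$ copies of a generic block of order $m$ shows that the output is correct for $m$.

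We work in a ring $\Lambda$ that is either $\LL$ or $\DD$. In $\LL$, the {\it letters} are the elements $a_{ij}^{\pm1}$. In $\DD$ we admit two more letters $\kappa^{\pm1}$, where
$$
\kappa=a_{11}a_{12}-a_{12}a_{11}.
$$
A {\it word} is a product of letters, the empty word being 1. Let $W_\ell$ be the $K$-span of the words of length at most $\ell$. For a subspace $U\subseteq\Lambda$ put
$$
U'=\mathrm{span}_K\{u^{-1}:\ u\in U \mbox{ is a unit of }\Lambda\}.
$$
Thus $U'$ is what one inversion step produces from $U$. The operation $U\mapsto U'$ preserves inclusions, and the inverse of a word is a word of the same length. Therefore $W_\ell\subseteq W_\ell'\subseteq W_\ell''\subseteq\cdots$.

The ring $\LL$ is local and all minors of $(t_{ij})$ are nonzero. So every square submatrix of $\cA$ is invertible over $\LL$, and all entries of its inverse are units. Let $Y_k$ be the set of entries of the inverses of all $k\times k$ submatrices. Then $Y_1=\{a_{ij}^{-1}\}$, and $Y_n$ is the set to be computed.

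\begin{theorem}{(Identity of absorption.)}
Let $2\le k\le n$ and let $U,E$ be subspaces of $\Lambda$. Suppose that
$$
UaU\subseteq E\quad\mbox{and}\quad UaybU\subseteq E
$$
for all entries $a,b$ of $\cA$ and all $y\in Y_{k-1}$. Then, for every $z\in Y_k$,
$$
Uz^{-1}U\subseteq E\quad\mbox{and}\quad U'zU'\subseteq E'.
$$
\end{theorem}
\begin{proof}
Let $z=(N^{-1})_{ji}$, where the submatrix $N$ keeps the row and column labels of $\cA$. Delete row $i$ and column $j$ from $N$, and let $(y_{pq})$ be the inverse of what remains. The Schur complement formula gives the Gelfand--Retakh recursion $z^{-1}=a_{ij}-\sum_{p,q}a_{ip}y_{pq}a_{qj}$; see \cite[(1.2.1)]{GGRW}. For $u,v\in U$ we obtain
$$
vz^{-1}u=va_{ij}u-\sum_{p,q}(va_{ip})\,y_{pq}\,(a_{qj}u)\in E.
\eqno(1)
$$
If $u$ and $v$ are units, then so is $vz^{-1}u$, and its inverse $u^{-1}zv^{-1}$ lies in $E'$. The last assertion follows by linearity.
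\qed
\end{proof}

Identity (1) is the analogue of the classical passage from a continued fraction to one with unit numerators. It moves the outer factors inside an inversion, and each of them grows by one letter. The next theorem shows that two inversions can shorten a factor by two letters. It uses Hua's identity \cite{Hua49} and its polarization, which are also the basic tools in the study of additive groups closed under inversion \cite{GGSZ,Mat07}.

\begin{theorem}{(Shortening of words.)}

{\rm (i)} If $\Lambda=\LL$ and $\mathrm{char}\,K\ne2$, then $W_4\subseteq W_2''$.

{\rm (ii)} If $\Lambda=\DD$ and $K$ is arbitrary, then $W_7\subseteq W_5''$.
\end{theorem}
\begin{proof}
If $s$, $c$ and $s+c$ are units, then $s^{-1}-(s+c)^{-1}=s^{-1}c(s+c)^{-1}$ is a unit, and we have Hua's identity
$$
sc^{-1}s=\bigl(s^{-1}-(s+c)^{-1}\bigr)^{-1}-s.
\eqno(2)
$$
Let $p,w,r$ be words of length at most $\ell$, and let $s$ be one of $p$, $r$, $p+r$. We claim that $sws\in W_\ell''$.

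In case (i) the image of a word in $K(t)$ is a Laurent monomial with coefficient 1, so $s$ is a unit. The elements $s+w^{-1}$ and $s-w^{-1}$ differ by $2w^{-1}$, so at least one of them has nonzero image. Apply (2) with the corresponding $c=\pm w^{-1}$. In case (ii) apply (2) with $c=w^{-1}$, unless $s=0$ or $s=-w^{-1}$. In those two cases $sws=-s\in W_\ell$. This proves the claim.

Write $\{p,w,r\}=pwr+rwp$. By the claim,
$$
\{p,w,r\}=(p+r)w(p+r)-pwp-rwr\in W_\ell''.
\eqno(3)
$$

(i) A word of length at most 4 has the form $abcd$, where each factor is a letter or 1. We have
$$
2abcd=\{a,bc,d\}-\{db,c,a\}+\{ac,d,b\}-\{b,da,c\}+\{cd,1,ab\},
\eqno(4)
$$
because the five braces are the sums of neighbouring terms in the sequence
$$
abcd,\ dbca,\ acdb,\ bdac,\ cdab,\ abcd.
$$
All arguments in (4) have length at most 2, so $abcd\in W_2''$ by (3).

(ii) Let $w$ be a word of length at most 7. Write $w\kappa^{-1}=pq$, where $p$ and $q$ are words of length at most 4, and put $a=a_{11}$, $b=a_{12}$. Then $w=pqab-pqba$, and
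$$
w=\{p,qa,b\}-\{bq,a,p\}+\{pa,b,q\}-\{qb,1,pa\}+\{p,aq,b\}-\{ba,q,p\}.
\eqno(5)
$$
Here the braces are the sums of neighbouring terms in
$$
pqab,\ bqap,\ pabq,\ qbpa,\ paqb,\ baqp,\ pqba.
$$
All arguments in (5) have length at most 5, so $w\in W_5''$ by (3).
\qed
\end{proof}

\section{Fundamental theorems}

For $n\ge2$ we have $\lceil\log_2(2n-1)\rceil=\lceil\log_2n\rceil+1$. The lower bound starts from the known observation that, in characteristic 2, a subspace over the subfield of squares is closed under inversion \cite[Theorem 2]{Mat07}.

\begin{theorem}
Let $\mathrm{char}\,K=2$. Every scheme valid for $m=1$ has at least $\lceil\log_2n\rceil+1$ multiplication steps, regardless of the number of its inversion steps and of its operations.
\end{theorem}
\begin{proof}
Run the scheme on the matrix $T=(t_{ij})$. Let $K_0$ be the subfield of $K(t)$ generated by $K$ and all $t_{ij}^2$. It contains the square of every element of $K(t)$.

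The squarefree monomials in the $t_{ij}$ form a basis of $K(t)$ over $K_0$. They are independent, as one sees by clearing denominators and comparing the parities of exponents. They span, because $P/Q=PQ/Q^2$. For $f\ne0$ let $d(f)$ be the largest degree of a basis monomial that occurs in $f$, and put $d(0)=0$. Then
$$
d(\lambda f+\nu g)\le\max(d(f),d(g)),\qquad d(fg)\le d(f)+d(g),\qquad d(f^{-1})=d(f),
$$
where $\lambda,\nu\in K$. The second relation holds because a variable common to two basis monomials contributes a factor in $K_0$. The third holds because $f^{-1}=f\cdot f^{-2}$ and $f^{-2}\in K_0$. The inputs have $d\le1$. Consequently every element computed with $\mu$ multiplication steps has $d\le2^\mu$.

Let $\Delta=\det T$, and let $\Delta_1$ be the minor obtained by deleting the last row and the first column. The entry $(1,n)$ of $T^{-1}$ is $\Delta_1/\Delta=\Delta\Delta_1/\Delta^2$, so it has the same value of $d$ as the polynomial $\Delta\Delta_1$.

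Set $t_{ij}=0$ for $j\notin\{i,i+1\}$. Both determinants become triangular, and their product becomes
$$
\tau=t_{11}t_{22}\cdots t_{nn}\cdot t_{12}t_{23}\cdots t_{n-1,n}.
$$
Thus the squarefree monomial $\tau$ has coefficient 1 in $\Delta\Delta_1$. Its coefficient in the expansion over $K_0$ is then a polynomial in the $t_{ij}^2$ with constant term 1, and is nonzero. Hence $2^\mu\ge\deg\tau=2n-1$.
\qed
\end{proof}

For the constructions, fix a length $h$ and put
$$
E_1=W_h,\qquad E_{k+1}=E_k'.
$$
These spaces increase with $k$. If $\Lambda=\LL$, any finite subset of $E_n$ can be computed as follows. One inversion step produces the letters, $\lceil\log_2h\rceil$ multiplication steps produce the words, and $n-1$ further inversion steps lead from $E_1$ to $E_n$. Only units of $\LL$ are inverted. If $\Lambda=\DD$, one more multiplication step at the beginning produces $\kappa$. So it suffices to find a small $h$ with $Y_n\subseteq E_n$.

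\begin{theorem}
There is a scheme with coefficients $\pm1$, universal over every field, that has $n$ inversion steps, $\lceil\log_2n\rceil+1$ multiplication steps and $2^{O(n\log n)}$ block operations.
\end{theorem}
\begin{proof}
Take $\Lambda=\LL$ and $h=2n-1$. We show that
$$
W_{n-k}\,Y_k\,W_{n-k}\subseteq E_k\qquad(1\le k\le n).
$$
For $k=1$ the words involved have length at most $2n-1$. For $k\ge2$ take $U=W_{n-k}$ and $E=E_{k-1}$ in Theorem 1. Its hypotheses hold by induction, since $UaU\subseteq E_1$ and $Ua,\,bU\subseteq W_{n-k+1}$. The inclusion for $k$ follows because $U\subseteq U'$. For $k=n$ we get $Y_n\subseteq E_n$.

This argument uses (1) only when $u$ and $v$ are words. Hence the scheme has coefficients $\pm1$ and does not depend on $K$. There are $2^{O(n\log n)}$ words of length at most $2n-1$, each instance of (1) has at most $n^2$ terms, and
$$
\sum_k|Y_k|\le n^2\sum_k\binom nk^2\le n^24^n.
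\eqno(6)
$$
This gives the operation count.
\qed
\end{proof}

Replacing a product by means of (2) normally costs extra inversion steps. In the next proof it costs none: the inversions that shorten the outer factors are the same ones that lead from $Y_{k-2}$ to $Y_k$.

\begin{theorem}
{\rm (i)} If $\mathrm{char}\,K\ne2$, there is a universal scheme with $n$ inversion steps and four multiplication steps.

{\rm (ii)} Over any field there is a scheme, valid for all sufficiently large $m$, with $n$ inversion steps and five multiplication steps.
\end{theorem}
\begin{proof}
In case (i) take $\Lambda=\LL$ and $\ell=2$. In case (ii) take $\Lambda=\DD$ and $\ell=5$. By Theorem 2, $W_{\ell+2}\subseteq W_\ell''$ in both cases. Put $h=2\ell+5$. We prove by induction on $k$ that
$$
\begin{array}{ll}
W_{\ell+2}\,Y_k\,W_{\ell+2}\subseteq E_k\quad&\mbox{for odd }k,\\[2pt]
W_{\ell+1}'\,Y_k\,W_{\ell+1}'\subseteq E_k&\mbox{for even }k.
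\end{array}
\eqno(7)
$$
For $k=1$ this follows from the choice of $h$.

Let $k$ be even, and take $U=W_{\ell+1}$. For entries $a,b$ of $\cA$ we have $UaU\subseteq W_{2\ell+3}\subseteq E_1$ and $Ua,\,bU\subseteq W_{\ell+2}$. By (7) for $k-1$, Theorem 1 applies with $E=E_{k-1}$. It gives the second line of (7).

Let $k\ge3$ be odd, and take $U=W_\ell'$. For units $s,r\in W_\ell$ we have
$$
s^{-1}a=(a^{-1}s)^{-1}\in W_{\ell+1}',\qquad br^{-1}=(rb^{-1})^{-1}\in W_{\ell+1}',
$$
$$
s^{-1}ar^{-1}=(ra^{-1}s)^{-1}\in W_{2\ell+1}'\subseteq E_2.
$$
Hence $Ua,\,bU\subseteq W_{\ell+1}'$ and $UaU\subseteq E_2\subseteq E_{k-1}$. By (7) for $k-1$, Theorem 1 applies again and gives $W_\ell''\,Y_k\,W_\ell''\subseteq E_k$. Since $W_{\ell+2}\subseteq W_\ell''$, the first line of (7) follows.

Both $W_{\ell+2}$ and $W_{\ell+1}'$ contain 1, so $Y_n\subseteq E_n$. The number of multiplication steps is $\lceil\log_29\rceil=4$ in case (i) and $1+\lceil\log_215\rceil=5$ in case (ii).
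\qed
\end{proof}

Combining Theorems 3--5 with (F3), we obtain the following.

\medskip
{\bf Consequence.}
In characteristic 2, the least total number of steps of a universal scheme is exactly
$$
n+\lceil\log_2n\rceil+1.
$$
The same value is the minimum for schemes with integer coefficients that are universal over every field. In any other characteristic the minimum for universal schemes lies between $n$ and $n+4$. Over every field, the least number of steps needed to invert $\cA$ in the free skew field lies between $n$ and $n+5$.

\medskip
Theorem 5 also shows that neither hypothesis of Theorem 3 can be dropped: for $n\ge17$ the bound fails both in other characteristics and for schemes required to work only on large blocks.

\section{The algorithm}

We write out the scheme of Theorem 5(i). Formulas (2)--(4) express each word of length at most 4 as a linear combination of boundedly many elements $g^{-1}$. Each $g$ is a unit of the form $s^{-1}$ or $s^{-1}-r^{-1}$, where $s$ and $r$ are units of $W_2$ and are signed sums of at most three words. Let $G$ be the set of these $g$, and $S$ the set of these $s$ and $r$. Both sets have $n^{O(1)}$ elements. They serve only as index sets and are fixed in advance.

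\bigskip
\centerline{\bf Algorithm FourStepInv}
\medskip

\noindent{\it Input:} a matrix $\cA$ of $n\times n$ generic blocks, $\mathrm{char}\,K\ne2$.

\noindent{\it Output:} $\cA^{-1}$.

\begin{enumerate}
\item Invert all blocks $a_{ij}$ concurrently.
\item In four multiplication steps, compute all words of length at most 9.
\item For $k=2,\ldots,n$ perform one inversion step. Below, $z$ runs over $Y_k$, $a$ and $b$ over the blocks of $\cA$, $s$ and $r$ over $S$, and $f$ and $g$ over $G$. The operands containing $z^{-1}$ are formed by (1) as linear combinations of earlier results.
\begin{itemize}
\item If $k$ is even, invert $z^{-1}$ and $(rb^{-1})z^{-1}(a^{-1}s)$. This gives $z$ and $s^{-1}azbr^{-1}$. If $k=2$, also invert $ra^{-1}s$, which gives $s^{-1}ar^{-1}$.
\item If $k$ is odd, invert $fz^{-1}g$. From the results $g^{-1}zf^{-1}$, form by linear combinations all products $uzv$, where $u$ and $v$ are words of length at most 4.
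\end{itemize}
\item Output the elements of $Y_n$.
\end{enumerate}

There are $n^{O(1)}$ inversions for each $z$, and each operand is a combination of $O(n^2)$ earlier results. By (6), the algorithm uses $4^nn^{O(1)}$ block operations. The scheme of Theorem 5(ii) has the same form and the same bound. It first computes $\kappa$, uses (5) in place of (4), and uses the lengths $5,7,15$ in place of $2,4,9$.

To obtain the adjoint, suppose that each block inversion also returns the determinant of its operand, as the recursive calls in \cite{AM06} do. Let $z_k$ be the last diagonal block of the inverse of the leading $k\times k$ block submatrix. Then $\det\cA=\prod_{k=1}^n\det(z_k^{-1})$. We have $z_1^{-1}=a_{11}$. For $k\ge2$, every application of Theorem 1 above has $1\in U$ and so gives $z_k^{-1}\in E_{k-1}$. Thus $z_k^{-1}$ can be an operand of inversion step $k$, and the passage from $\cA^{-1}$ to $\cA^*$ needs only multiplications by scalars.

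The exponential cost disappears if these schemes are used only at the bottom of the usual recursion.

\begin{theorem}
Let $n$ be a power of two. Suppose that matrices of $n\times n$ blocks are multiplied by a bilinear algorithm in $\gamma n^\beta+o(n^\beta)$ block operations, where $\beta>2$. Then there are universal schemes with $n$ inversion steps and at most
$$
\frac{6\gamma n^\beta}{2^\beta-2}+o(n^\beta)
$$
block operations, whose number of multiplication steps is $O(n/\log n)$ if $\mathrm{char}\,K\ne2$, and $O(n(\log\log n)^2/\log n)$ over any field.
\end{theorem}
\begin{proof}
Apply Strassen's recursion, with two calls and six products in four steps, until the matrices have $k\times k$ blocks, where $k$ is a power of two. A bilinear product takes one multiplication step. Hence this part has $4(n/k-1)$ multiplication steps. Its number of operations is at most
$$
\sum_{i\ge0}6\cdot2^i\gamma\Bigl(\frac n{2^{i+1}}\Bigr)^\beta+o(n^\beta)
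=\frac{6\gamma n^\beta}{2^\beta-2}+o(n^\beta).
$$

There remain $n/k$ successive Schur complements to invert. Each is a diagonal $k\times k$ part of $\cA$ minus a matrix that depends only on entries outside that part. For every $m$ its scalar entries are therefore algebraically independent, and any universal scheme for $k\times k$ blocks applies to it. With $k$ inversion steps for each, the total is $n$.

If $\mathrm{char}\,K\ne2$, use FourStepInv with the largest power of two $k\le\frac14\log_2n$. This adds $(n/k)4^kk^{O(1)}\le n^{3/2+o(1)}$ operations, and there are fewer than $8n/k$ multiplication steps in all.

Over any field, use Theorem 4 with $k=\Theta(\log n/\log\log n)$, the constant being so small that each call costs at most $\sqrt n$ operations. There are then fewer than $(n/k)(5+\log_2k)$ multiplication steps.
\qed
\end{proof}

\subsection{Example}

For $n=2$, Theorem 4 gives the familiar formula in which each block of $\cA^{-1}$ is the inverse of a Schur complement. Absorption first has an effect for $n=3$. Put $\bar p=5-p$ and $\bar q=5-q$. Then
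$$
(\cA^{-1})_{11}=\Bigl(a_{11}-\sum_{p,q\in\{2,3\}}e_{pq}^{-1}\Bigr)^{-1},
$$
$$
e_{pq}=a_{q1}^{-1}a_{qp}a_{1p}^{-1}-a_{q1}^{-1}a_{q\bar p}\,a_{\bar q\bar p}^{-1}\,a_{\bar qp}\,a_{1p}^{-1}.
$$
Take $K={\mathbb Q}$, $m=1$ and
$$
\cA=\begin{pmatrix}1&2&1\\1&1&2\\2&1&1\end{pmatrix}.
$$
\begin{enumerate}
\item One inversion step and three multiplication steps give the words of length at most 5. From them, $e_{22}=-\frac12$, $e_{23}=\frac18$, $e_{32}=1$, $e_{33}=-\frac12$.
\item The second inversion step gives $-2,\ 8,\ 1,\ -2$, with sum 5.
\item The third gives $(\cA^{-1})_{11}=(1-5)^{-1}=-\frac14$.
\end{enumerate}
This agrees with $\det\cA=4$ and $(\cA^*)_{11}=-1$. The other eight entries are computed concurrently in the same way.

\section{Discussion on the algorithm}

All the schemes in the table are universal and have $n$ inversion steps, the least possible number. Operations are counted in blocks, and terms $o(n^\beta)$ are omitted. The count for \cite{AM06} comes from its three calls and six products per level.

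\begin{center}
\begin{tabular}{l|c|c|c}
Scheme&\ Characteristic\ &\ Multiplication steps\ &\ Operations\\ \hline
\cite{St69,Ma00}&any&$4(n-1)$&$6\gamma n^\beta/(2^\beta-2)$\\
\cite{AM06}&any&$3(n-1)$&$6\gamma n^\beta/(2^\beta-3)$\\
\cite{GGRW}&any&$2(n-1)$&$4^nn^{O(1)}$\\ \hline
Theorem 6&any&$O(n(\log\log n)^2/\log n)$&$6\gamma n^\beta/(2^\beta-2)$\\
Theorem 6&$\ne2$&$O(n/\log n)$&$6\gamma n^\beta/(2^\beta-2)$\\
Theorem 4&any&$\lceil\log_2n\rceil+1$&$2^{O(n\log n)}$\\
Theorem 5(i)\ &$\ne2$&$4$&$4^nn^{O(1)}$
\end{tabular}
\end{center}

The method of \cite{AM06} removes a quarter of the multiplication steps and increases the leading term of the operation count. By Theorem 6, all but a vanishing fraction of these steps can be removed with no such increase. If operations are not limited, then $\lceil\log_2n\rceil+1$ is the exact limit for a scheme that, like the one in \cite{AM06}, works in every characteristic and down to scalar blocks.

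The results concern generic matrices and the count of block steps. The new schemes invert many auxiliary blocks, all of which must be nonsingular, and we have not treated pivoting. They work over the field of fractions, and we do not claim a fraction-free form. The lower bounds assume constant coefficients, so they do not cover programs that feed determinants or traces of blocks back into the computation.

Two questions remain open. We have not shown that the constants 4 and 5 in Theorem 5 are the least possible. Nor do we know whether a scheme with $n$ inversion steps and polynomially many operations can have $o(n/\log n)$ multiplication steps.

\end{document}
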